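\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\complete}{\mathtt{complete}}
\newcommand{\swap}{\mathtt{swap}}
\newcommand{\act}{\mathtt{active}}

\begin{document}
\title{Maximal Clique Enumeration on a CRCW PRAM with Worst-Case Optimal Work and Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give deterministic algorithms for Maximal Clique Enumeration (MCE) on an Arbitrary CRCW PRAM whose words are long enough to number its processors. Das, Sanei-Mehri and Tirthapura solved MCE on $n$ vertices with worst-case optimal work $O(3^{n/3})$ and depth $O(M\log n)$, where $M$ is the size of a largest clique. We show that the depth need not depend on $M$. (1)~Work $O(3^{n/3})$ and \emph{constant} depth suffice, with each clique reported as two pointers to stored vertex sets. (2)~For degeneracy $d\ge1$, all maximal cliques can be written out in full with work $O(dn3^{d/3})$ and depth $O(\log^2 n)$. (3)~For a graph with $m$ edges, no isolated vertices and $\mu$ maximal cliques, work $O(nm\mu^{1+\eps}\log^2 n)$ and depth $O(\log^5 n)$ suffice for every fixed $\eps>0$, and $\eps=0$ is possible with depth $O(\log(2\mu)\log^4 n)$. The third algorithm uses an uninitialized table of size at most quadratic in its work bound.
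\end{abstract}

\section{Introduction}
\label{sec:intro}

A clique of a graph is a set of pairwise adjacent vertices, and it is maximal if no further vertex can be added to it. Maximal Clique Enumeration (MCE) asks for all maximal cliques. Their number $\mu$ is at most $3^{n/3}$ in a graph with $n$ vertices, and this is tight~\cite{MM65}. Sequential algorithms offer three standard guarantees: time $O(3^{n/3})$~\cite{TTT06}, time $O(dn3^{d/3})$ for degeneracy $d$~\cite{ELS10}, and polynomial time per clique~\cite{TI77}.

Das, Sanei-Mehri and Tirthapura~\cite{DST18} parallelized the first of these. On a CRCW PRAM, their algorithm \texttt{ParTTT} has work $O(3^{n/3})$ and depth $O(M\log n)$, where $M$ is the size of a largest clique. The factor $M$ arises because each level of recursion adds one vertex to a clique. On the graphs with the most maximal cliques, $M$ is about $n/3$, so the depth bound is of order $n\log n$. A later algorithm for sparse graphs~\cite{GMS21} has a similar term in its depth, and its work bound is exponentially larger than the sequential one. The classical output-sensitive parallel algorithm~\cite{DK88} avoids such a term, but uses $O(\mu^6n^2)$ processors.

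\subsection{Our Contributions}
We improve on each of these three parallel bounds (Table~\ref{tab:bounds}). All our algorithms are deterministic and run on an Arbitrary CRCW PRAM with word length logarithmic in the work bound.

\textbf{Constant Depth with Optimal Work:} Algorithm \texttt{ParSplit} has work $O(3^{n/3})$ and depth $O(1)$, so neither worst-case bound can be improved (Theorem~\ref{thm:split}). Writing every clique vertex by vertex can take $\Omega(n3^{n/3})$ operations, so this work bound requires a compact output, as it does in~\cite{TTT06}. Ours consists of two pointers per clique.

\textbf{Sparse Graphs:} For degeneracy $d\ge1$, Algorithm \texttt{ParSparse} writes out every maximal clique with work $O(dn3^{d/3})$ and depth $O(\log^2n)$ (Theorem~\ref{thm:sparse}). The work matches the sequential bound of~\cite{ELS10}.

\textbf{Output-Sensitive Work:} For graphs with $m$ edges and no isolated vertices, Algorithm \texttt{ParSwap} lowers the exponent of $\mu$ from $6$ to $1$, with depth $O(\log(2\mu)\log^4n)$. With exponent $1+\eps$, for any fixed $\eps>0$, its depth is $O(\log^5 n)$ even when $\mu$ is exponential (Theorem~\ref{thm:swap}). It uses uninitialized memory at most quadratic in its work bound. The main step is to show that a classical exchange operation leads from any maximal clique to any other in $O(\log\mu\log M)$ moves.

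These are asymptotic results. The algorithms keep their whole output in memory, the constants are large, and we report no experiments. Constant depth is also specific to the PRAM: if threads are created only by binary forking, writing $\mu$ items takes depth $\Omega(\log\mu)$.

\begin{table*}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Work} & \textbf{Depth}\\
\midrule
Das et al.~\cite{DST18,DST20} & $O(3^{n/3})$ & $O(M\log n)$\\
\texttt{ParSplit} & $O(3^{n/3})$ & $O(1)$\\
\midrule
Besta et al.~\cite{GMS21} & $O(dm3^{(2+\eps)d/3})$ & $O(\log^2n+d\log n)$\\
\texttt{ParSparse} & $O(dn3^{d/3})$ & $O(\log^2 n)$\\
\midrule
Dahlhaus and Karpinski~\cite{DK88} (CREW) & $O(n^2\mu^6\log^3(n\mu))$ & $O(\log^3(n\mu))$\\
\texttt{ParSwap}, $\eps=0$ & $O(nm\mu\log^2n)$ & $O(\min\{M,\log(2\mu)\log M\}\log^3n)$\\
\texttt{ParSwap}, fixed $\eps>0$ & $O(nm\mu^{1+\eps}\log^2n)$ & $O(\log^5n)$\\
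\bottomrule
\end{tabular}
\caption{\textbf{Parallel bounds for MCE on graphs without isolated vertices. The first two rows use compact output.}}
\label{tab:bounds}
\end{table*}

\textbf{Roadmap.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelims} fixes the model and tools. Section~\ref{sec:algo} contains the algorithms and proofs. Section~\ref{sec:conclude} lists open questions.

\section{Related Work}
\label{sec:related}

\textbf{Sequential MCE:} Tomita et al.~\cite{TTT06} proved the $O(3^{n/3})$ bound for a pivoting version of the Bron--Kerbosch search~\cite{BK73}. Eppstein et al.~\cite{ELS10} combined pivoting with a degeneracy order. Neither method is output-sensitive: Kobayashi and Kurita~\cite{KK26} give graphs with $O(n^{3/2})$ maximal cliques on which they make $2^{\Omega(\sqrt n)}$ recursive calls. Polynomial time per clique was first achieved by Tsukiyama et al.~\cite{TI77}. Later algorithms~\cite{CN85,MU04,Man26} have smaller polynomial factors than \texttt{ParSwap}.

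\textbf{Parallel MCE:} The closest work is \texttt{ParTTT}~\cite{DST18,DST20}, which runs the recursive calls of~\cite{TTT06} concurrently. Besta et al.~\cite{GMS21} start such a search from a $(2+\eps)$-approximate degeneracy order, and the approximation factor enters the exponent of their work bound. Dahlhaus and Karpinski~\cite{DK88} gave an algorithm with time $O(\log^3(n\mu))$ on $O(\mu^6n^2)$ processors. It needs no concurrent writes, and for polynomial $\mu$ its depth bound is smaller than that of \texttt{ParSwap}. Khachiyan et al.~\cite{KBEG07} obtained results of the same type for hypergraphs of bounded edge size. We know of no earlier algorithm for general graphs that combines depth polylogarithmic in $n$ with work $O(3^{n/3})$, or with work $\mu^{1+\eps}n^{O(1)}$ for small $\eps$.

\textbf{Borrowed Techniques:} Branching until only paths and cycles remain is a textbook method~\cite{FK10}. Recovering a branching process from the set of chosen vertices is in the spirit of Kleitman and Winston~\cite{KW82}, and listing two halves separately goes back to Horowitz and Sahni~\cite{HS74}. \texttt{ParSparse} uses the peeling of Barenboim and Elkin~\cite{BE10}. Refining an approximate order by exact orders inside neighborhoods is an idea of Gianinazzi et al.~\cite{GBSH21} for $k$-clique listing. The exchange operation of \texttt{ParSwap} comes from~\cite{TI77,JYP88,CKS08}. Our bound on the number of exchanges uses the sampling argument behind $\eps$-nets~\cite{HW87}, in a manner similar to Clarkson~\cite{Cla95}.

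\section{Preliminaries}
\label{sec:prelims}

The input is a simple graph $G$ on $V=\{1,\dots,n\}$ with $m$ edges, given by adjacency arrays. We write $\Gamma(v)$ for the neighborhood of $v$, and $\deg(v)=|\Gamma(v)|$. The degeneracy $d$ is the least integer such that every nonempty subgraph has a vertex of degree at most $d$. A subgraph on $k$ vertices then has at most $dk$ edges. In the graph with no vertices, the empty set is the only maximal clique and the only maximal independent set. Logarithms are binary.

\textbf{Parallel Cost Model:} As in~\cite{DST18}, we use a CRCW PRAM. Among simultaneous writes to a cell, an arbitrary one succeeds. Work is the number of operations and depth is the number of parallel steps. An algorithm with work bound $W$ has words of $\Theta(\log W)$ bits, enough to number its processors. Arithmetic, shifts and bitwise operations on words take unit time. The AND or OR of $L$ bits takes depth $O(1)$ and work $O(L)$. Arrays, including the output, may contain blank cells.

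\textbf{Parallel Primitives:} The first two facts follow from the approximate prefix sums of Goldberg and Zwick~\cite{GZ95}. The constant-depth forms are stated in~\cite[Proposition~2.5 and Lemma~2.7]{KSS}. All three facts are deterministic.

\begin{fact}[Compaction]
\label{fact:compact}
The $k$ nonblank cells of an array of length $L$ can be moved to an array of length at most $2k$, either with depth $O(1)$ and work $O(L^{1.01})$, or with depth $O(\log\log L)$ and work $O(L)$.
\end{fact}

\begin{fact}[Allocation]
\label{fact:alloc}
Given positive integers $a_1,a_2,\dots$ and a bound $L\ge\sum_i a_i$, we can assign $a_i$ consecutively numbered processors to each $i$, out of at most $2\sum_i a_i$ processors, with depth $O(1)$ and work $O(L^{1.01})$. Each processor learns its $i$ and its rank in the group.
\end{fact}

\begin{fact}[Goldberg and Spencer~\cite{GS89}]
\label{fact:mis}
One maximal independent set of a graph with $k\ge2$ vertices and $e$ edges can be found with depth $O(\log^3k)$ and work $O((k+e)\log^2k)$.
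\end{fact}

We also use a known simulation in the style of Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep70}, and include its proof.

\begin{lemma}
\label{lem:logspace}
A function computable in logarithmic space can be evaluated on inputs of $n^{O(1)}$ bits with depth $O(1)$ and work $2^{o(n)}$.
\end{lemma}
\begin{IEEEproof}
Treat each output bit separately. The machine has $C=n^{O(1)}$ configurations. Tabulate its successor map $g$ in constant depth, with halting configurations as fixed points. Let $r=\lceil\sqrt n\rceil$. For every sequence $c_0,\dots,c_r$ of configurations, test in parallel whether $c_{i+1}=g(c_i)$ for all $i$. If so, record $c_r$ as the image of $c_0$. This tabulates $g^r$ with work $O(rC^{r+1})=2^{o(n)}$. Repeating the construction a constant number $t$ of times gives $g^{r^t}$ with $r^t\ge C$, which maps the initial configuration to the halting one.
\end{IEEEproof}

\section{Parallel MCE Algorithms}
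\label{sec:algo}

We begin with \texttt{ParSplit} and then use it as a subroutine in \texttt{ParSparse}. The third algorithm, \texttt{ParSwap}, is independent of the other two.

\subsection{Algorithm \texttt{ParSplit}}

Let $H$ be the complement of $G$, whose adjacency matrix we build in constant depth. We list the maximal independent sets of $H$. In this subsection, $N(S)$ is the set of vertices with an $H$-neighbor in $S$, and $N[S]=N(S)\cup S$.

Constant-depth compaction and allocation take superlinear work, so we cannot apply them to $3^{n/3}\approx1.442^n$ items. We therefore arrange that all steps except the last cost only $O(1.43^n)$. The last step combines pairs of sets from short lists.

\textbf{Branching in a Fixed Order:} A \emph{state} is a triple $(X,Y,P)$ of chosen, rejected and undecided vertices. The only state of level $0$ is $(\emptyset,\emptyset,V)$. A state of level $i-1$ \emph{branches} if $i\in P$ and $|N(i)\cap P|\ge3$. Its children at level $i$ are then
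\[
(X\cup\{i\},\,Y,\,P\setminus N[i])
\quad\text{and}\quad
(X,\,Y\cup\{i\},\,P\setminus\{i\}).
\]
Otherwise its only child is a copy of itself. States of level $n$ are \emph{leaves}. In every state, $X$ is independent and disjoint from $Y$, and
\begin{equation}
\label{eq:P}
P=V\setminus(N[X]\cup Y).
\end{equation}

\begin{lemma}
\label{lem:tree}
(a)~In every leaf, $H[P]$ has maximum degree at most $2$.
(b)~For every independent set $T$, exactly one leaf satisfies $X\subseteq T\subseteq X\cup P$.
(c)~For $c\ge1.39$, the sum of $c^{|P|}$ over any level is at most $c^n$. In particular, each level has at most $1.39^n$ states.
(d)~The sum of $1.1^{|Y|}3^{|P|/3}$ over the leaves is at most $3^{n/3}$.
\end{lemma}
\begin{IEEEproof}
(a)~If $i$ is undecided in a leaf, there was no branching at $i$. So $i$ had at most two undecided neighbors at that time, and $P$ only shrinks.

(b)~The root satisfies the condition. If a branching state satisfies it, so does exactly one child: the first if $i\in T$, and the second otherwise. If a state violates it, so do its descendants, because $X$ grows and $X\cup P$ shrinks.

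(c)~At a branching, $|P|$ drops by at least $4$ in the first child and by $1$ in the second. Since $c^{-4}+c^{-1}<1$ for $c\ge1.39$, the sum does not increase from one level to the next.

(d)~The same argument applies, since only the second child increases $|Y|$, and $3^{-4/3}+1.1\cdot3^{-1/3}<0.994$.
\end{IEEEproof}

The tree has $n$ levels. However, the order of the vertices is fixed, so a guessed stretch of a path can be checked at all of its levels at once.

\begin{lemma}
\label{lem:leaves}
The leaves can be listed in an array of length at most $2\cdot1.39^n$ with depth $O(1)$ and work $O(1.42^n)$.
\end{lemma}
\begin{IEEEproof}
Let $\beta=\lceil n/100\rceil$. We use at most $100$ phases, each advancing by a block of at most $\beta$ levels. Suppose that the current level is stored in an array of length at most $2\cdot1.39^n$. For each state, try every way of adding each vertex of the next block to $X$, to $Y$, or to neither. With two bits per vertex, there are $O(1.39^n4^\beta)=O(1.41^n)$ trials.

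For a trial with resulting sets $\hat X,\hat Y$ and a vertex $j$ of the block, put
\[
P_j=V\setminus\bigl(N[\hat X_{<j}]\cup\hat Y_{<j}\bigr),
\]
where the subscript restricts a set to vertices smaller than $j$. Accept the trial if every $j$ in the block satisfies
\[
j\in\hat X\cup\hat Y
\iff j\in P_j\text{ and }|N(j)\cap P_j|\ge3.
\]
By~\eqref{eq:P} and induction on $j$, the accepted trials are exactly the descendants at the end of the block. The test is a constant-depth combination of ANDs and ORs of polynomial size. By Fact~\ref{fact:compact} and Lemma~\ref{lem:tree}(c), we can compact the accepted trials to the required length. The phase costs $n^{O(1)}1.41^n+O(1.41^{1.01n})=O(1.42^n)$.
\end{IEEEproof}

\textbf{Splitting a Leaf:} The undecided part of a leaf consists of paths and cycles, so it is easy to cut in half.

\begin{lemma}
\label{lem:cut}
For a leaf $(X,Y,P)$, we can find a partition $P=A\cup B$ with $|A|,|B|\le\lceil|P|/2\rceil$ and at most two edges of $H$ between $A$ and $B$, with depth $O(1)$ and work $2^{o(n)}$.
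\end{lemma}
\begin{IEEEproof}
Arrange the components of $H[P]$ by their least vertices. List each path from its smaller end, and each cycle from its least vertex toward the smaller neighbor of that vertex. Let $A$ be the first $\lceil|P|/2\rceil$ vertices. At most one component is divided, and it contributes at most two crossing edges. This order can be computed in logarithmic space by walking along the components, so Lemma~\ref{lem:logspace} applies.
\end{IEEEproof}

Let $Z$ be the set of endpoints in $A$ of the crossing edges, so $|Z|\le2$. For each independent $U\subseteq Z$, define a \emph{task} by
\begin{align*}
X'&=X\cup U, & A'&=A\setminus(Z\cup N(U)),\\
Y'&=Y\cup(Z\setminus U), & B'&=B\setminus N(U).
\end{align*}
A leaf has at most four tasks. In each task, no edge joins $A'$ to $B'$, and
\begin{equation}
\label{eq:task}
V\setminus(A'\cup B')=N[X']\cup Y'.
\end{equation}
The \emph{left list} of the task holds the sets $X'\cup I$, where $I$ is a maximal independent set of $H[A']$. The \emph{right list} holds the maximal independent sets of $H[B']$. A pair $(S_1,S_2)$ from these two lists is \emph{good} if $Y'\subseteq N(S_1)\cup N(S_2)$.

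\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\mathtt{ParSplit}(G)$}
\label{algo:split}
List the leaves (Lemma~\ref{lem:leaves})\;
In parallel, split every leaf and form its tasks\;
In parallel, build the two lists of every task\;
\ForPar{every task and every pair $(S_1,S_2)$ from its lists}{
  \lIf{the pair is good}{output pointers to $S_1,S_2$}
}
\end{algorithm}

\begin{lemma}
\label{lem:pairs}
The map $(S_1,S_2)\mapsto S_1\cup S_2$ is a bijection from the good pairs of all tasks to the maximal cliques of $G$.
\end{lemma}
\begin{IEEEproof}
For any pair, $T=S_1\cup S_2$ is independent in $H$, and $N[T]$ contains $N[X']\cup A'\cup B'$. Also $T\cap Y'=\emptyset$. By~\eqref{eq:task}, $T$ is maximal exactly when the pair is good.

The set $T$ determines its leaf by Lemma~\ref{lem:tree}(b). It determines its task because $U=T\cap Z$, and its pair because $S_2=T\cap B'$ and $S_1=T\setminus B'$. So the map is injective.

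Now let $T$ be any maximal independent set. Take its leaf and the task with $U=T\cap Z$. Then $X'\subseteq T\subseteq X'\cup A'\cup B'$. A vertex of $A'\setminus T$ has a neighbor in $T$, but none in $X'\cup B'$. Hence $T\cap A'$ is maximal in $H[A']$. Likewise $T\cap B'$ is maximal in $H[B']$. Thus $T$ comes from a pair, and that pair is good.
\end{IEEEproof}

\begin{theorem}
\label{thm:split}
On every graph with $n$ vertices, \texttt{ParSplit} (Algorithm~\ref{algo:split}) has work $O(3^{n/3})$ and depth $O(1)$. It returns a \emph{pool}, an array of length $O(1.43^n)$ holding indicator vectors of vertex sets, and an output array of length $O(3^{n/3})$. Each nonblank output cell points to two disjoint pool sets whose union is a maximal clique. Every maximal clique occurs exactly once.
\end{theorem}
\begin{IEEEproof}
Correctness is Lemma~\ref{lem:pairs}. We bound the cost of each step, including the allocation of processors.

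\emph{Tasks.} By Lemmas~\ref{lem:leaves} and~\ref{lem:cut}, the tasks are formed with work $O(1.42^n)+1.39^n2^{o(n)}$. They occupy an array of length $O(1.39^n)$. Within the same bound, Lemma~\ref{lem:logspace} counts and numbers the elements of $P$, $A'$, $B'$ and $Y'$ for every task. In the two allocations below, a blank cell of this array makes a request of size one.

\emph{Lists.} A task tests every subset of $A'$ and of $B'$ for being maximal independent there, with constant depth and polynomial work per subset. It then compacts its lists. By the Moon--Moser bound, their lengths are at most $2\cdot3^{|A'|/3}$ and $2\cdot3^{|B'|/3}$. With each listed set $S$ it stores the indicator vector of $N(S)$.

The task needs $n^{O(1)}2^{0.505|P|}\le n^{O(1)}1.42^{|P|}$ processors for this. By Lemma~\ref{lem:tree}(c), the total is $n^{O(1)}1.42^n$. Since $1.42^{1.01}<1.43$, Fact~\ref{fact:alloc} allocates them with work $O(1.43^n)$. The pool has one slot per allocated processor, and each task keeps its lists in its own slots.

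\emph{Pairs.} A task uses $|Y'|+1$ processors for each pair of positions in its lists. If neither position is blank, one processor writes the two pointers into its own output cell. Each of the others looks up one $y\in Y'$ in $N(S_1)$ and $N(S_2)$, and blanks that cell if $y$ is in neither. The task thus needs
\[
r\le4(|Y|+3)3^{|P|/3}=O\bigl(1.1^{|Y|}3^{|P|/3}\bigr)
\]
processors. By Lemma~\ref{lem:tree}(d), these numbers sum to $O(3^{n/3})$.

We allocate these processors in bundles of $b=2^{\lceil n/50\rceil}$, with each task requesting $\lceil r/b\rceil$ bundles. The number of bundles is
\[
O(3^{n/3}/b+1.39^n)=O(1.423^n).
\]
Since $1.423^{1.01}<1.43$, Fact~\ref{fact:alloc} assigns them with work $O(1.43^n)$. Together they contain $O(3^{n/3}+1.39^nb)=O(3^{n/3})$ processors, because $1.39\cdot2^{1/50}<1.41$. Each processor reads the task of its bundle and finds its pair and its vertex $y$ by integer division. The output array has one cell per processor.

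Every step has constant depth, and $1.43<3^{1/3}$.
\end{IEEEproof}

\begin{corollary}
With the output format of Theorem~\ref{thm:split}, MCE takes time $O(3^{n/3}/p+1)$ on $p$ processors. For every $p$, this is worst-case optimal among algorithms that write at least one cell per clique.
\end{corollary}
\begin{IEEEproof}
Divide each of the $O(1)$ steps evenly among the $p$ processors. The lower bound holds because some graphs have $\Omega(3^{n/3})$ maximal cliques~\cite{MM65}.
\end{IEEEproof}

\subsection{Algorithm \texttt{ParSparse}}

We next reduce MCE to $m$ subproblems with at most $d$ vertices each. Isolated vertices are reported at the start and removed.

\textbf{Global Order:} In each round, delete all vertices whose current degree is at most twice the current average degree. This threshold is at most $4d$, and at least half of the vertices are deleted. Rebuilding the adjacency arrays by prefix sums after each round, we use total work $O(dn)$ and depth $O(\log^2n)$.

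Order the vertices by round, and then by number. Let $\Gamma^+(v)$ be the set of later neighbors of $v$, and let $s=\max_v|\Gamma^+(v)|\le4d$. Adjacency of two vertices can now be tested with work $O(s)$ and constant depth, by scanning their sets $\Gamma^+$.

\textbf{Local Orders:} The \emph{local order} at $v$ is obtained by repeatedly deleting a vertex of minimum degree from $G[\Gamma^+(v)]$, with ties broken by number. For $u\in\Gamma^+(v)$, let $P_{vu}$ be the set of neighbors of $u$ that follow it in this order. By the definition of degeneracy, $|P_{vu}|\le d$.

\begin{lemma}
\label{lem:local}
All local orders and all graphs $G[P_{vu}]$ can be computed with work $O(n3^{d/3})$ and depth $O(\log^2n)$.
\end{lemma}
\begin{IEEEproof}
Let $k=\max\{1,\lfloor s/(16\lceil\log 2s\rceil)\rfloor\}$. At each $v$, we find the next $k$ deletions (fewer at the end) by trying all sequences of that length. There are at most $s^k\le s+2^{d/4}$ sequences. A sequence is correct if each entry is the vertex that the rule selects once the preceding entries are deleted. All entries can be checked at once, with work $d^{O(1)}$ and depth $O(\log 2s)$, and exactly one sequence passes.

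There are at most $\lceil s/k\rceil=O(\log2s)$ rounds. Including the construction of the subgraphs, the work is $O(nd^{O(1)}2^{d/4})=O(n3^{d/3})$.
\end{IEEEproof}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\mathtt{ParSparse}(G)$}
\label{algo:sparse}
Compute the global order and the local orders\;
\ForPar{$v\in V$ and $u\in\Gamma^+(v)$}{
  Run $\mathtt{ParSplit}(G[P_{vu}])$\;
  In parallel, discard each returned pair $(S_1,S_2)$ for which $\{u,v\}\cup S_1\cup S_2$ is not maximal in $G$\;
}
Compact the remaining pairs and write out their cliques\;
\end{algorithm}

\begin{theorem}
\label{thm:sparse}
On a graph of degeneracy $d\ge1$, \texttt{ParSparse} (Algorithm~\ref{algo:sparse}) writes every maximal clique exactly once, as a list of vertices, with work $O(dn3^{d/3})$ and depth $O(\log^2n)$.
\end{theorem}
\begin{IEEEproof}
Let $C$ be a maximal clique with at least two vertices. Let $v$ be its first vertex in the global order, and let $u$ be the first vertex of $C\setminus\{v\}$ in the local order at $v$. Then $C\setminus\{u,v\}$ is a maximal clique of $G[P_{vu}]$. So subproblem $(v,u)$ produces $C$ once, and no other subproblem produces it.

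There are $m$ subproblems. We give each the number of processors required for the largest one. By Theorem~\ref{thm:split}, they take total work $O(m3^{d/3})$.

For the maximality test, associate a bit string with each pool set $S$ of subproblem $(v,u)$. It has one bit for each $w\in\Gamma(v)$, equal to $1$ if $w$ is adjacent to every vertex of $S\cup\{u\}$. The clique $\{u,v\}\cup S_1\cup S_2$ is maximal in $G$ exactly when the strings of $S_1$ and $S_2$ have no common $1$.

Cut the strings into $\lceil\deg(v)/s\rceil$ chunks of at most $s$ bits. A chunk fits in $O(1)$ words, since $s\le4d$. The number of triples $(v,u,\text{chunk position})$ is
\[
\sum_v|\Gamma^+(v)|\left\lceil\frac{\deg(v)}{s}\right\rceil
\le m+\sum_v\deg(v)=3m.
\]
We list these triples by prefix sums and handle them in parallel. For one triple, computing and packing the chunk of every pool set takes work $O(d^{O(1)}1.43^d)=O(3^{d/3})$ and depth $O(\log2d)$. Each of the $O(3^{d/3})$ pairs is then tested with $O(1)$ word operations, and blanked if its two chunks intersect. The total work is $O(m3^{d/3})$.

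Finally, the linear-work form of Fact~\ref{fact:compact} compacts the remaining pairs with depth $O(\log n)$. There are at most $n3^{d/3}$ of them~\cite{ELS10}. Each is converted from two indicator vectors over $P_{vu}$ to a vertex list with work $O(d)$ and depth $O(\log2d)$. Adding the cost of the orders and using $m\le dn$ gives the theorem.
\end{IEEEproof}

\subsection{Algorithm \texttt{ParSwap}}

The previous algorithms may do exponential work on a graph with few maximal cliques. To avoid this, we now search among the maximal cliques themselves. In this subsection $G$ is nonempty and has no isolated vertices, so $2\le n\le2m$ and $M\ge2$.

\textbf{Exchanges:} For a nonempty clique $C$, let $\complete(C)$ be a maximal clique containing $C$. We obtain it by applying Fact~\ref{fact:mis} to the complement of the graph induced by the common neighbors of $C$. The analysis does not depend on which maximal clique is returned. For a maximal clique $K$ and a nonempty clique $Q$, define
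\[
\swap(K,Q)=\complete\Bigl(Q\cup\bigl(K\cap\textstyle\bigcap_{q\in Q}\Gamma(q)\bigr)\Bigr).
\]
If $Q$ is contained in a clique $T$, every vertex of $T\setminus Q$ is adjacent to all of $Q$. Hence
\begin{equation}
\label{eq:keep}
\swap(K,Q)\supseteq Q\cup(K\cap T).
\end{equation}

Algorithm~\ref{algo:swap} keeps the family $\F$ of cliques found so far, in an array of length at most $2|\F|$. To \emph{expand} $K$ with width $k$ means to compute $\swap(K,Q)$ for all cliques $Q$ with $1\le|Q|\le k$. A parameter $\eps\in\{0\}\cup\{1,\frac12,\dots,\frac1n\}$ lets the width grow with $\F$. For $\eps=0$, the algorithm is a breadth-first search with single-vertex exchanges. Put $\lambda=\lceil\log n\rceil$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\mathtt{ParSwap}(G,\eps)$}
\label{algo:swap}
$\F\gets\{\complete(\{1\})\}$;\quad $k\gets0$\;
\Repeat{$\act=\emptyset$}{
  $\ell\gets\lceil\log(\text{length of the array holding }\F)\rceil$\;
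  \If{$1+\lfloor\eps\ell/\lambda\rfloor>k$}{
    $k\gets1+\lfloor\eps\ell/\lambda\rfloor$;\quad $\act\gets\F$\;
  }
  \ForPar{$K\in\act$ and $(q_1,\dots,q_k)\in V^k$}{
    \lIf{$Q=\{q_1,\dots,q_k\}$ is a clique}{compute $\swap(K,Q)$}
  }
  $\act\gets$ the distinct results that are not in $\F$\;
  $\F\gets\F\cup\act$\;
}
\Return{$\F$}\;
\end{algorithm}

\textbf{Number of Rounds:} Let $k_j$ be the width in round $j$, and let $\F_j$ be the family after round $j$, with $\F_0$ the initial family. For a maximal clique $T$, put
\[
\delta_j(T)=\min_{K\in\F_j}|T\setminus K|.
\]
This quantity is at most $M$, never increases, and is zero exactly when $T\in\F_j$. In the next two lemmas, $j+1,\dots,j+r$ are rounds that the algorithm executes, $r\ge1$, and $h=k_{j+1}+\dots+k_{j+r}$.

\begin{lemma}
\label{lem:reach}
Let $T$ be a maximal clique, $K\in\F_j$, and $Q\subseteq T$ with $|Q|\le h$. Then some member of $\F_{j+r}$ contains $Q\cup(K\cap T)$.
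\end{lemma}
\begin{IEEEproof}
By the end of round $i$, every member of $\F_{i-1}$ has been expanded with width $k_i$. Indeed, all members are active if the width has just increased. Otherwise the members found in round $i-1$ are active, and the older ones are covered by induction. Divide $Q$ into $r$ parts of sizes at most $k_{j+1},\dots,k_{j+r}$. Apply~\eqref{eq:keep} to the parts in turn, keeping the current clique when a part is empty.
\end{IEEEproof}

The next lemma shows that a few well-chosen vertices of $T$ force the completions to supply many of the others. The algorithm need not identify these vertices, since it tries every exchange.

\begin{lemma}
\label{lem:half}
If $|\F_{j+r}|\le2^h$, then $\delta_{j+r}(T)\le\delta_j(T)/2$ for every maximal clique $T$.
\end{lemma}
\begin{IEEEproof}
Fix the execution. Choose $K\in\F_j$ attaining $\delta_j(T)$, and let $D=T\setminus K$. We may assume $D\ne\emptyset$. Call a member of $\F_{j+r}$ \emph{poor} if it contains fewer than half of the vertices of $D$.

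Draw $h$ vertices from $D$ independently and uniformly, and let $Q$ be the set drawn. A given poor clique contains $Q$ with probability less than $2^{-h}$. There are at most $2^h$ poor cliques, so some outcome $Q$ is contained in none of them.

By Lemma~\ref{lem:reach}, some $K'\in\F_{j+r}$ contains $Q\cup(K\cap T)$. This $K'$ is not poor, and therefore $|T\setminus K'|=|D\setminus K'|\le|D|/2$.
\end{IEEEproof}

\begin{lemma}
\label{lem:rounds}
\texttt{ParSwap} returns all maximal cliques. Its number of rounds $R$ satisfies
\[
R\le1+\min\bigl\{M,\ \lceil\log\mu\rceil(\lfloor\log M\rfloor+1)\bigr\}.
\]
If $\eps>0$, then also $R=O(\eps^{-1}\log^2n)$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:reach} with $r=1$, every round decreases every positive $\delta_j(T)$. So the algorithm cannot stop while a clique is missing, and all cliques are found within $M$ rounds. Once they are all found, it stops after one more round.

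If $\mu=1$, then $R=1$. Otherwise, by Lemma~\ref{lem:half}, any $\lceil\log\mu\rceil$ consecutive rounds halve all the values $\delta_j(T)$. After $\lfloor\log M\rfloor+1$ halvings they are all zero.

For $\eps>0$, divide the rounds into windows of $r=2\lambda/\eps$ rounds. In a window that starts from $\F_j$, every width is at least $\eps\log|\F_j|/\lambda$. Hence $2^h\ge|\F_j|^2$. By Lemma~\ref{lem:half}, a complete window either halves all the values $\delta_j(T)$, or ends with $|\F_{j+r}|>|\F_j|^2$.

At most $\lfloor\log M\rfloor+1$ windows of the first kind occur before all cliques are found. After $t\ge1$ windows of the second kind, $|\F|\ge2^{2^{t-1}}$. Since $|\F|\le2^n$, we get $t\le\log n+1$. Thus there are $O(\log n)$ windows.
\end{IEEEproof}

\textbf{Removing Duplicates:} We store cliques as indicator vectors, and find equal ones by the naming technique of~\cite{KMR72,AILSV88}. Given an array of $L$ vectors, pad the vectors so that their length is a power of two. For every dyadic interval $I$ of positions, we give each vector a name, such that two names agree exactly when the vectors agree on $I$.

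For a single position, the name is the bit. For a longer interval, a vector whose halves have names $a$ and $b$ writes its index into cell $(I,a,b)$ of a table. It then takes the index found there as its name. This uses work $O(nL)$ and depth $O(\log n)$. The table has $O(nL^2)$ cells and needs no initialization, because a cell is read only after it is written. Members of $\F$ then mark their final names, and we keep one new vector for each unmarked name.

\begin{theorem}
\label{thm:swap}
Let $G$ be a nonempty graph with no isolated vertices, and let $\eps\in\{0\}\cup\{1,\frac12,\dots,\frac1n\}$. Then \texttt{ParSwap} writes the indicator vector of every maximal clique exactly once, with work $O(nm\mu^{1+\eps}\log^2n)$ and depth
\[
O\bigl(\min\{M,\ \log(2\mu)\log M,\ \eps^{-1}\log^2n\}\cdot\log^3n\bigr).
\]
The third term of the minimum is omitted if $\eps=0$. The algorithm uses an uninitialized table of size at most quadratic in its work bound.
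\end{theorem}
\begin{IEEEproof}
We first build the adjacency matrix, with work $O(n^2)$. Since $\ell\le\log\mu+2$, every width used satisfies $k=O(n)$ and
\begin{equation}
\label{eq:width}
n^{k-1}\le2^{\eps(\log\mu+2)}\le4\mu^\eps.
\end{equation}

Consider one clique $K$ and one tuple $(q_1,\dots,q_k)$. With work $O(n)$ we form $Q$, and discard it unless it lies in $\Gamma(q_1)\cup\{q_1\}$. The clique test, the intersection with $K$ and the completion all take place inside this set. By Fact~\ref{fact:mis}, the tuple costs work $O(n+\deg(q_1)^2\log^2n)$ and depth $O(\log^3n)$. The number of processors it is given depends only on $q_1$, so one prefix sum over $V$ fixes their allocation.

As $\sum_q\deg(q)^2\le2nm$ and $n\le2m$, expanding a clique with width $k$ takes work $O(n^{k-1}\cdot nm\log^2n)$. Each clique is expanded at most once for each width. By~\eqref{eq:width}, the sum of $n^{k-1}$ over all widths used is at most $8\mu^\eps$. So all expansions together cost $O(nm\mu^{1+\eps}\log^2n)$.

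After each round we remove duplicates, and compact $\F$ and $\act$ by the linear-work form of Fact~\ref{fact:compact}. Blank cells in these two arrays therefore cost only a constant factor. All arrays of vectors have length $L=O(n\mu^{1+\eps})=2^{O(n)}$, so these steps have depth $O(\log n)$, and the table has the stated size. They cost $O(n)$ per tuple, which is already counted, and $O(n\mu)$ per round for the members of $\F$. Over at most $n+1$ rounds, the latter cost is $O(nm\mu)$.

Each round has depth $O(\log^3n)$, so Lemma~\ref{lem:rounds} completes the proof.
\end{IEEEproof}

The factor $\log^2n$ in the work comes only from Fact~\ref{fact:mis}. Ghaffari and Jiang~\cite[Theorem~8.2]{GJ26} find a maximal independent set deterministically with linear work and polylogarithmic depth. Using their algorithm removes this factor, and replaces $\log^3n$ in the depth by another power of $\log n$.

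\section{Conclusion}
\label{sec:conclude}
On a CRCW PRAM, the worst-case optimal work $O(3^{n/3})$ for MCE with compact output can be attained in constant depth. The sequential bound for graphs of degeneracy $d$ can be attained in depth $O(\log^2n)$. Work nearly linear in the number of maximal cliques, up to polynomial factors in $n$, is compatible with polylogarithmic depth. We leave two questions unanswered. (1)~Can one algorithm have both work $\mu n^{O(1)}$ and depth polylogarithmic in $n$? Theorem~\ref{thm:swap} pays either a factor $\mu^\eps$ in the work or a factor $\log\mu$ in the depth. (2)~Can the bounds of \texttt{ParSwap} be achieved without storing the cliques already found?

\begin{thebibliography}{99}
\bibitem{MM65} J.~W. Moon and L.~Moser, ``On cliques in graphs,'' \emph{Israel J. Math.}, vol.~3, 1965.
\bibitem{TTT06} E.~Tomita, A.~Tanaka, and H.~Takahashi, ``The worst-case time complexity for generating all maximal cliques and computational experiments,'' \emph{Theor. Comput. Sci.}, vol.~363, 2006.
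\bibitem{ELS10} D.~Eppstein, M.~L\"offler, and D.~Strash, ``Listing all maximal cliques in sparse graphs in near-optimal time,'' in \emph{ISAAC}, 2010.
\bibitem{TI77} S.~Tsukiyama, M.~Ide, H.~Ariyoshi, and I.~Shirakawa, ``A new algorithm for generating all the maximal independent sets,'' \emph{SIAM J. Comput.}, vol.~6, 1977.
\bibitem{DST18} A.~Das, S.-V. Sanei-Mehri, and S.~Tirthapura, ``Shared-memory parallel maximal clique enumeration,'' arXiv:1807.09417, 2018.
\bibitem{GMS21} M.~Besta et al., ``GraphMineSuite: Enabling high-performance and programmable graph mining algorithms with set algebra,'' arXiv:2103.03653, 2021.
\bibitem{DK88} E.~Dahlhaus and M.~Karpinski, ``A fast parallel algorithm for computing all maximal cliques in a graph and the related problems,'' in \emph{SWAT}, 1988.
\bibitem{DST20} A.~Das, S.-V. Sanei-Mehri, and S.~Tirthapura, ``Shared-memory parallel maximal clique enumeration from static and dynamic graphs,'' arXiv:2001.11433, 2020.
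\bibitem{BK73} C.~Bron and J.~Kerbosch, ``Algorithm 457: Finding all cliques of an undirected graph,'' \emph{Commun. ACM}, vol.~16, 1973.
\bibitem{KK26} Y.~Kobayashi and K.~Kurita, ``On the output-sensitive complexity of Bron--Kerbosch algorithms,'' arXiv:2612.18083.
\bibitem{CN85} N.~Chiba and T.~Nishizeki, ``Arboricity and subgraph listing algorithms,'' \emph{SIAM J. Comput.}, vol.~14, 1985.
\bibitem{MU04} K.~Makino and T.~Uno, ``New algorithms for enumerating all maximal cliques,'' in \emph{SWAT}, 2004.
\bibitem{Man26} G.~Manoussakis, ``Maximal clique enumeration with delay depending only on the degeneracy,'' arXiv:2612.50245.
\bibitem{KBEG07} L.~Khachiyan, E.~Boros, K.~Elbassioni, and V.~Gurvich, ``A global parallel algorithm for the hypergraph transversal problem,'' \emph{Inf. Process. Lett.}, vol.~101, 2007.
\bibitem{FK10} F.~V. Fomin and D.~Kratsch, \emph{Exact Exponential Algorithms}. Springer, 2010.
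\bibitem{KW82} D.~J. Kleitman and K.~J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol.~41, 1982.
\bibitem{HS74} E.~Horowitz and S.~Sahni, ``Computing partitions with applications to the knapsack problem,'' \emph{J. ACM}, vol.~21, 1974.
\bibitem{BE10} L.~Barenboim and M.~Elkin, ``Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition,'' \emph{Distrib. Comput.}, vol.~22, 2010.
\bibitem{GBSH21} L.~Gianinazzi, M.~Besta, Y.~Schaffner, and T.~Hoefler, ``Parallel algorithms for finding large cliques in sparse graphs,'' in \emph{SPAA}, 2021.
\bibitem{JYP88} D.~S. Johnson, M.~Yannakakis, and C.~H. Papadimitriou, ``On generating all maximal independent sets,'' \emph{Inf. Process. Lett.}, vol.~27, 1988.
\bibitem{CKS08} S.~Cohen, B.~Kimelfeld, and Y.~Sagiv, ``Generating all maximal induced subgraphs for hereditary and connected-hereditary graph properties,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
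\bibitem{HW87} D.~Haussler and E.~Welzl, ``$\eps$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.
\bibitem{Cla95} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{GZ95} T.~Goldberg and U.~Zwick, ``Optimal deterministic approximate parallel prefix sums and their applications,'' in \emph{ISTCS}, 1995.
\bibitem{KSS} J.~Keppeler, T.~Schwentick, and C.~Spinrath, ``Work-efficient query evaluation in constant time with PRAMs,'' arXiv:2301.08178, journal version, 2026.
\bibitem{GS89} M.~Goldberg and T.~Spencer, ``Constructing a maximal independent set in parallel,'' \emph{SIAM J. Discrete Math.}, vol.~2, 1989.
\bibitem{Nep70} V.~A. Nepomnja\v{s}\v{c}i\u{\i}, ``Rudimentary predicates and Turing calculations,'' \emph{Soviet Math. Dokl.}, vol.~11, 1970.
\bibitem{KMR72} R.~M. Karp, R.~E. Miller, and A.~L. Rosenberg, ``Rapid identification of repeated patterns in strings, trees and arrays,'' in \emph{STOC}, 1972.
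\bibitem{AILSV88} A.~Apostolico, C.~Iliopoulos, G.~M. Landau, B.~Schieber, and U.~Vishkin, ``Parallel construction of a suffix tree with applications,'' \emph{Algorithmica}, vol.~3, 1988.
\bibitem{GJ26} M.~Ghaffari and C.~Jiang, ``True work-efficiency in parallel derandomization,'' arXiv:2608.21987, 2026.
\end{thebibliography}
\end{document}
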